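# Between Linear and Quadratic: The Width of Transformers for Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant-depth transformer that reads the adjacency rows of an $n$-node graph can solve many tasks with linear width, and every task with quadratic width. Yehudai et al. (2025) asked whether some tasks need a width strictly between the two. We show that minimum cuts in simple undirected graphs do, under the $1$ vs. $2$ cycle conjecture used in their work. Width $O(n^{3/2})$ suffices for minimum $s$–$t$ cut, and width $n^{4/3-\epsilon}$ does not suffice at any constant depth. For three terminals the threshold exponent is exactly $3/2$, and below it the depth must be logarithmic.

Our constructions also give a tight bound that needs no conjecture. A recurrent model or streaming algorithm that computes minimum $s$–$t$ cut in simple graphs with $o(\log n/\log\log n)$ passes needs $n^{3/2-o(1)}$ bits of memory. This matches the known two-pass upper bound. To our knowledge, no polynomially super-linear lower bound was known even for two passes.

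## 1 Introduction

The width of a transformer limits how much of the input any one token can hold. On graph tasks, Yehudai et al. (2025) showed that this limit sorts problems into a hierarchy. With one token per node and constant depth, linear width is enough to detect directed $2$-cycles and to compute fixed powers of the adjacency matrix. At the other end, verifying an Eulerian cycle conditionally needs nearly quadratic width, which is enough to store the whole graph in one token.

The middle of the hierarchy was left open. Those authors count $k$-node subgraphs with width $O(n^{2-1/k})$, but their lower bound for that task is only linear. Their Section 5 raises the question that we study here:

> *Does some natural graph task need more than linear width at constant depth, while still being solvable with less than quadratic width?*

Such a task must be compressible on every graph, and yet impossible to compress to linear size in a constant number of layers. We show that minimum $s$–$t$ cut, or equivalently the maximum number of edge-disjoint $s$–$t$ paths, is such a task. Table 1 lists the results.

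| Task and model | Sufficient | Not sufficient |
|---|---|---|
| $s$–$t$ cut, transformer | width $O(n^{3/2})$, depth $5$ (Thm. 4.1) | width $n^{4/3-\epsilon}$, depth $o(\log\log n)$ (Thm. 4.2)† |
| Three-terminal cut, transformer | width $O(n^{3/2})$, depth $5$ (Thm. 4.1) | width $n^{3/2-\epsilon}$, depth $o(\log n)$ (Thm. 4.3)† |
| $s$–$t$ cut, recurrent or streaming | $O(n^{3/2}\log n)$ bits, $2$ scans (Thm. 4.1) | $n^{3/2-\epsilon}$ bits, $o(\log n/\log\log n)$ scans (Thm. 5.1) |

*Table 1: Thresholds for cuts in simple undirected graphs. Bounds marked † assume the $1$ vs. $2$ cycle conjecture.*

Section 4 treats transformers. Section 5 treats models whose tokens communicate through a recurrent state. There the lower bound is unconditional, and it determines the space exponent of minimum $s$–$t$ cut in graph streams for every number of passes from $2$ to $o(\log n/\log\log n)$. The upper bounds adapt a known sparsification method. The lower bounds are our main contribution.

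## 2 Related Works

**Width and depth of transformers.** Sanford et al. (2024a,b) relate transformers to Massively Parallel Computation (MPC) and derive conditional depth bounds from the $1$ vs. $2$ cycle conjecture. The conjecture concerns sparse graphs, and its usual consequences apply to memory that is sub-linear in the number of nodes (Ghaffari et al., 2019; Nanongkai and Scquizzato, 2022). Yehudai et al. (2025) go beyond linear width by packing a large sparse instance into a dense graph with fewer nodes. We follow that plan. Their task is told which edge follows which, whereas a cut task sees only the graph, so we need a different packing. Bechler-Speicher et al. (2026) compare tokenizations and prove a linear width bound for triangle counting.

**Minimum cuts with limited memory.** Exact minimum cuts need $\Omega(n^2)$ bits in one pass (Zelke, 2011). In simple graphs, two passes suffice with $\tilde O(n)$ bits for the global minimum cut and $\tilde O(n^{5/3})$ bits for the $s$–$t$ cut (Rubinstein et al., 2018; Assadi et al., 2019). Kenneth-Mordoch and Krauthgamer (2025) improved the latter to $\tilde O(n^{3/2})$, using the friendly cut sparsifiers of Abboud et al. (2022).

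Known lower bounds do not match this. The multi-pass bound of Assadi et al. (2019) uses large edge weights. Those of Guruswami and Onak (2016) and Chen et al. (2021) concern reachability, distances and matchings. A maximum flow can have $\Omega(n^{3/2})$ edges (Karger and Levine, 1998), but that does not bound the cost of computing its value.

**Ideas that we use.** Minimum cuts are the closed sets of a residual graph (Picard and Queyranne, 1980). Our encoding of table lookups combines two known devices. One is the sphere construction of graphs with many induced matchings (Behrend, 1946; Ruzsa and Szemerédi, 1978; Alon et al., 2012); such graphs also underlie the recursive gadgets of Chen et al. (2021). The other is the interpolation identity with which Cook and Mertz (2024) compute in occupied registers. Our communication bound is a round-elimination argument in the style of Nisan and Wigderson (1993), for a problem like that of Guruswami and Onak (2016). The three-terminal gadget is due to Dahlhaus et al. (1994).

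## 3 Problem setting and notations

### 3.1 Transformers

We use the model of Yehudai et al. (2025). A transformer has $L$ layers, $H$ heads per layer and embedding dimension $m$. Each layer applies softmax self-attention, adds a residual connection, and then applies an MLP to each token. An MLP may compute any function of the token's embedding and position. All intermediate numbers have $O(\log n)$ bits, and we call that many bits a *word*.

**Graph inputs.** The input is a simple, undirected, unweighted graph $G$ on $[n]$, and token $i$ is row $i$ of its adjacency matrix. We write $\mathrm{cut}_G(S)$ for the number, or total weight, of edges with exactly one end in $S$.

The *terminals* are nodes $1,\dots,r$, where $r\in\{2,3\}$. A *labeling* is a map $[n]\to[r]$ that fixes each terminal. Its cost is the number of edges whose ends get different labels, and the task is to output the minimum cost. For $r=2$ this is *minimum $s$–$t$ cut*, with $s=1$ and $t=2$. For $r=3$ it is *three-terminal cut*.

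### 3.2 The $1$ vs. $2$ cycle conjecture

In each round of an MPC protocol, every machine computes an arbitrary function of its local memory, and then sends and receives messages that fit in that memory.

**Conjecture 3.1** (see Conjecture 2.4 of Sanford et al., 2024a). *Fix $\gamma>0$ and $\delta\in(0,1)$. An MPC protocol with $O(N^\delta)$ words per machine and $O(N^{1+\gamma})$ words in total needs $\Omega(\log N)$ rounds to tell a cycle of length $N$ from two cycles of length $N/2$.*

Our reductions go through *$\ell$-step pointer chasing* on a set $U$. The input is a start $u_0\in U$ and tables $f_1,\dots,f_\ell:U\to U$. The goal is to find $u_\ell$, where $u_i=f_i(u_{i-1})$.

### 3.3 Recurrent models

A *$q$-scan recurrent model* carries a state of $S$ bits across the tokens $q$ times, each time forward or backward. Each token has unlimited private memory, which initially holds its row. A visit updates the state and the private memory arbitrarily. The output is a function of the final state. The model may use shared randomness, and must be correct with probability $2/3$ on every input.

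This includes $q$-pass streaming algorithms, for both edge streams and adjacency-list streams. With $q=2L$ it also includes $L$-layer bidirectional RNNs and state-space models.

## 4 The expressive power of an intermediate embedding dimension

The proofs for this section are in Appendix B. They use two constructions from Appendix A.

### 4.1 A width $n^{3/2}$ solution for terminal cuts

**Theorem 4.1.** *Minimum $s$–$t$ cut and three-terminal cut are each computed exactly by a single-head transformer with $5$ layers and embedding dimension $O(n^{3/2})$. They are also computed by a deterministic two-scan recurrent model with $O(n^{3/2}\log n)$ bits of state.*

The proof follows the contraction method of Kawarabayashi and Thorup (2019) and Abboud et al. (2022). The tokens first share a rough approximation of all cuts. From it they agree on clusters that no cheap cut splits evenly. A node whose neighbors lie mostly in its own cluster must follow the majority of that cluster. Merging these nodes leaves $O(n^{3/2})$ edges. The construction uses the freedom to choose arbitrary MLPs, and we do not bound their size.

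### 4.2 Super-linear width is necessary for minimum $s$–$t$ cut

**Theorem 4.2.** *Assume Conjecture 3.1 and fix $\epsilon>0$. A transformer with $mH=O(n^{4/3-\epsilon})$ that computes minimum $s$–$t$ cut has depth $L=\Omega(\log\log n)$.*

Together with Theorem 4.1, this answers the question of Section 1.

An undirected edge that is saturated by flow behaves like a directed arc. A simple graph carries at most $n$ units of $s$–$t$ flow, so to saturate many more than $n$ edges we must reuse the flow. We send it through a *stack* of dense blocks, one after another. The price is that a path may drift from a block into later blocks.

We store each pointer table in about $n^{1/3}$ stacks. Each stack has about $n^{1/3}$ blocks, and each block has about $n^{1/3}$ nodes and $n^{2/3}$ edges. There are now more addresses than nodes, so a path cannot remember the address that it is reading. It guesses half of the address by choosing arcs. A convexity test then rejects both wrong guesses and drift. The other half of the address is added to a register that is already in use, and interpolation cancels the old contents. This encodes $\Theta(\log n/\log\log n)$ steps of pointer chasing in one cut instance.

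### 4.3 Width $n^{3/2}$ is necessary for three terminals

**Theorem 4.3.** *Assume Conjecture 3.1 and fix $\epsilon>0$. A transformer with $mH=O(n^{3/2-\epsilon})$ that computes three-terminal cut has depth $L=\Omega(\log n)$.*

So the depth needed for this task jumps from constant to at least logarithmic as the width exponent falls below $3/2$. A third terminal lets a cut enforce an arbitrary Boolean circuit of nearly linear size. We use that circuit to address a stack of about $\sqrt n$ blocks with about $n$ edges each.

## 5 An unconditional threshold for recurrent models

For recurrent models, two terminals already force the exponent $3/2$.

**Theorem 5.1.** *For every $\epsilon>0$ there is $c>0$ such that the following holds for all large $n$. A randomized recurrent model that computes minimum $s$–$t$ cut with $q\le c\log n/\log\log n$ scans has $S\ge n^{3/2-\epsilon}$ bits of state. In particular, this holds for $q$-pass streaming algorithms on simple undirected graphs.*

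The proof, in Appendix C, stacks about $\sqrt n$ independent reachability instances. Each has about $\sqrt n$ nodes and encodes pointer chasing on about $n$ addresses. A minimum cut may cross the stack at any block, and it saves one edge if that block is a no-instance. The value of the cut is therefore the OR of all the instances, and we show that their memory costs add up.

**Corollary 5.2.** *An algorithm that computes minimum $s$–$t$ cut in simple graphs with $o(\log n/\log\log n)$ adaptive rounds of queries to $\mathrm{cut}_G$ makes $n^{3/2-o(1)}$ queries.*

Indeed, one scan answers one round of queries, and the state needs one word per query. Kenneth-Mordoch and Krauthgamer (2025) conjecture an $\tilde\Omega(n^{3/2})$ query bound. The corollary gives that exponent for algorithms with few rounds, and says nothing about fully adaptive ones.

## 6 Discussion and Future Work

Cuts in simple graphs place classical tasks strictly inside the width hierarchy, at every constant depth. Two gaps remain. For transformers and two terminals, we locate the exponent only between $4/3$ and $3/2$. The instances of Section 5 cannot close this gap, because different tokens can solve their blocks in parallel. Also, the depth bound in Theorem 4.2 is only $\Omega(\log\log n)$. Encoding polynomially many pointer steps in one instance would raise it to $\Omega(\log n)$.

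## A Two constructions

### A.1 From directed paths to undirected cuts

All directed acyclic graphs (DAGs) below have no parallel arcs. For a DAG $\Gamma$, let $a(v)$ be the out-degree of $v$ minus its in-degree, with positive and negative parts $a^+(v)$ and $a^-(v)$. The *imbalance* of $\Gamma$ is $\beta(\Gamma)=\sum_v|a(v)|$. It is at most twice the number of arcs, and it is subadditive under arc-disjoint unions.

Define a simple undirected graph $G(\Gamma)$ as follows. Forget the directions and add nodes $s,t$. Join each $v$ to $s$ by $a^+(v)$ new paths of length two, and to $t$ by $a^-(v)$ new paths of length two. This graph has $|V(\Gamma)|+\beta(\Gamma)+2$ nodes. Put $F=\beta(\Gamma)/2=\sum_v a^-(v)$.

**Lemma A.1.** *For $T\subseteq V(\Gamma)$, let $\mathrm{out}(T)$ be the number of arcs leaving $T$. The cheapest $s$–$t$ cut of $G(\Gamma)$ whose $t$-side meets $V(\Gamma)$ in $T$ has value $F+2\,\mathrm{out}(T)$.*

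*Proof.* Let $\mathrm{in}(T)$ count the arcs entering $T$. With the middle nodes placed optimally, the value is
$$\mathrm{out}(T)+\mathrm{in}(T)+\sum_{v\in T}a^+(v)+\sum_{v\notin T}a^-(v).$$
Now substitute $\mathrm{in}(T)=\mathrm{out}(T)-\sum_{v\in T}\big(a^+(v)-a^-(v)\big)$. ∎

**Stacks.** Let $\Gamma_0,\Gamma_1,\dots,\Gamma_g$ be DAGs on one node set $W$, such that each node has the same in-degree and the same out-degree in all of them. The *stack* with blocks $\Gamma_1,\dots,\Gamma_g$ and *reference* $\Gamma_0$ is a DAG on $[g]\times W$. It has a copy of $\Gamma_k$ on $\{k\}\times W$. For every arc $v\to w$ of $\Gamma_0$ and every $k<g$, it also has a *connector* $(k,w)\to(k+1,v)$.

**Lemma A.2.** *The stack has imbalance at most $2|E(\Gamma_0)|$, whatever the value of $g$. A path that starts and ends in the same block stays in that block.*

*Proof.* The case $g=1$ is immediate. Otherwise, let $v$ have in-degree $d^-$ and out-degree $d^+$ in $\Gamma_0$. The node $(k,v)$ has $d^-$ outgoing connectors if $k<g$, and $d^+$ incoming connectors if $k>1$. So $a(k,v)$ equals $d^+$ for $k=1$, equals $-d^-$ for $k=g$, and is zero in between. The second claim holds because connectors increase $k$. ∎

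**Lemma A.3.** *Let $\Gamma$ be a stack of $g$ blocks, and fix distinct $\sigma,\tau\in W$. Add to $G(\Gamma)$ the edges $\{t,(k,\sigma)\}$ and $\{s,(k,\tau)\}$ for all $k$. The minimum $s$–$t$ cut of the resulting graph is less than $F+g$ if and only if some block has no path from $\sigma$ to $\tau$.*

*Proof.* By Lemma A.1, the set $T$ gives a cut of value
$$F+2\,\mathrm{out}(T)+|\{k:(k,\sigma)\notin T\}|+|\{k:(k,\tau)\in T\}|.$$
If block $k$ has a path, then $(k,\sigma)\notin T$, or $(k,\tau)\in T$, or an arc of that block leaves $T$. So if all blocks have paths, the value is at least $F+g$.

If block $k$ has no path, let $T$ consist of all later blocks and the nodes of block $k$ reachable from $(k,\sigma)$. No arc leaves $T$. Block $k$ contributes $0$ and every other block contributes $1$, so the value is $F+g-1$. ∎

### A.2 Pointer chasing in a small, nearly balanced DAG

A *network* is a DAG with disjoint sets of input ports, of in-degree zero, and output ports, of out-degree zero. We concatenate networks by identifying the outputs of one with the inputs of the next. This composes their reachability relations.

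Fix integers $d,h\ge2$, a prime $p$ with $4dh<p\le 8dh$, and $e\in\{0,d\}$. Put $\Sigma=\{0,\dots,h-1\}$ and $X=\mathbb F_p^e\times\mathbb F_p^d$. We identify $\mathbb F_p$ with $\{0,\dots,p-1\}$, and take inner products over the integers. We write $u[j]$ for digit $j$ of $u$.

**Proposition A.4.** *There is a set $U\subseteq\Sigma^{2(e+d)}$ with $|U|\ge h^{2(e+d)}/(dh^2)^2$ such that the following holds. For every pointer-chasing instance on $U$, every step $i\ge0$ and every digit position $j$, there is a network $R_{i,j}$, with inputs and outputs each indexed by $X\times\mathbb F_p$, satisfying:*

1. *Input $(x,r)$ reaches exactly one output, namely $(x,\,r+u_i[j])$.*
2. *There are at most $p^{2e+d+10(i+1)}$ nodes, and the imbalance is at most $p^{e+2d+10(i+1)}$.*
3. *The node set and all in- and out-degrees are independent of the instance. For fixed $u_0$, the arcs at a given node depend on at most one fixed table. The presence of a given arc depends on at most $h^{e+d}$ fixed entries of that table.*

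*Proof.*

**Addresses.** The squared norm takes at most $dh^2$ values on $\Sigma^d$. So there is a set $B_2\subseteq\Sigma^d$ of at least $h^d/(dh^2)$ vectors with a common squared norm $\rho_2$. If $e=d$, let $(B_1,\rho_1)=(B_2,\rho_2)$. If $e=0$, let $B_1$ contain only the empty vector and let $\rho_1=0$. For $w,a\in B_\iota$ we have $\|w-a\|^2=2\rho_\iota-2\langle w,a\rangle$. Hence
$$0\le\langle w,a\rangle\le\rho_\iota,\qquad\text{and }\langle w,a\rangle=\rho_\iota\text{ if and only if }w=a.\tag{1}$$
Take $U=B_1\times B_2\times\Sigma^{e+d}$.

The network $R_{0,j}$ is the matching $(x,r)\to(x,r+u_0[j])$. Now let $i\ge1$, and write $u_{i-1}=(a_1,a_2,b)$.

**Polynomials.** For $(w_1,w_2)\in B_1\times B_2$, let $P_{w_1,w_2}:X\to\mathbb F_p$ be the polynomial of degree less than $h$ in each variable that satisfies
$$P_{w_1,w_2}(b')=f_i(w_1,w_2,b')[j]\qquad\text{for all }b'\in\Sigma^{e+d}.$$
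Its total degree is at most $2d(h-1)\le p-2$. The sum $\sum_{\lambda\in\mathbb F_p^*}\lambda^k$ equals $-1$ for $k=0$ and vanishes for $1\le k\le p-2$. So, as in Cook and Mertz (2024), every $x\in X$ satisfies
$$\sum_{\lambda\in\mathbb F_p^*}P_{a_1,a_2}(\lambda x+b)=-P_{a_1,a_2}(b)=-u_i[j].\tag{2}$$

**Steps.** We build $R_{i,j}$ by concatenating networks whose ports are *states* $(x,\phi)$. Here $x=(x_1,x_2)\in X$, and
$$\phi=(r,\eta,c_1,c_2)\in\Phi:=\mathbb F_p\times\mathbb F_p\times\mathbb Z_{p^2}\times\mathbb Z_{p^2}.$$
There are three kinds of step.

A *plain step* applies a fixed partial function to the state. It has at most one arc per input port.

A *call* reads a digit $u_{i-1}[j']$ and updates the state by a fixed function $\psi$ of the state and that digit. It contains one copy of $R_{i-1,j'}$ for each $\phi\in\Phi$. Input port $(x,\phi)$ has an arc to input $(x,0)$ of copy $\phi$. Each output $(x,\delta)$ of that copy has an arc to output port $\psi(x,\phi,\delta)$. By induction, the only output port reachable from $(x,\phi)$ is $\psi(x,\phi,u_{i-1}[j'])$.

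A *probe* contains one stack for each $z\in\mathbb F_p^e$. The blocks of a stack are indexed by $w_1\in B_1$, in a fixed order.

- Block $(z,w_1)$ has a left and a right copy of $\mathbb F_p^d\times\Phi$.
- For each $w_2\in B_2$, its left node $(y,\phi)$ has an arc to its right node $(y+w_2,\phi')$. Here $\phi'$ is $\phi$ with $r$ decreased by $P_{w_1,w_2}\big((z-w_1,\,y)-\eta\mathbf 1\big)$, and $\mathbf 1$ is the all-ones vector.
- The reference block is defined in the same way, but with $\phi'=\phi$.
- For each $w_1\in B_1$, input port $(x_1,x_2,\phi)$ has an arc to the left node $(x_2,\phi)$ of block $(x_1+w_1,\,w_1)$.
- The right node $(y,\phi)$ of block $(z,w_1)$ has an arc to output port $(z+w_1,\,y,\,\phi)$.

In any block, the arcs for a fixed $w_2$ form a perfect matching. So all blocks have the same degrees, as a stack requires.

**The program.** A first plain step maps $(x,r)$ to $(x,(r,0,0,0))$. Then we run the following phase once for each $\lambda\in\mathbb F_p^*$. Operations that involve $a_1$, $a_2$ or $b$ use one call per digit.

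1. Multiply $x$ by $\lambda$, and add $b$.
2. Set $\eta$ to the least residue for which every coordinate of $x+\eta\mathbf 1$ is below $p-2h$, and add $\eta\mathbf 1$ to $x$. Such a residue exists, because each coordinate excludes $2h$ residues and $4dh<p$.
3. Subtract $\langle x_1,a_1\rangle$ from $c_1$, and $\langle x_2,a_2\rangle$ from $c_2$.
4. Apply a probe.
5. Add $\langle x_1,a_1\rangle$ to $c_1$, and $\langle x_2,a_2\rangle$ to $c_2$. Continue only if $(c_1,c_2)=(2\rho_1,\rho_2)$, and then reset both to zero.
6. Subtract $(2a_1,a_2)$ and $b$ from $x$. Then subtract $\eta\mathbf 1$, divide by $\lambda$, and reset $\eta$ to zero.

A last plain step maps $(x,(r,0,0,0))$ back to $(x,r)$.

**Correctness.** Suppose a phase starts at $(x,(r,0,0,0))$. It enters the probe at position $(y_1,y_2)=\lambda x+b+\eta\mathbf 1$. A path through the probe enters some block $(z,w_1)$ with $z=y_1+w_1$, and exits from some block $(z,w_1')$ of the same stack. No arc of the probe changes $\eta$, $c_1$ or $c_2$.

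The first part of the position becomes $y_1+w_1+w_1'$. By step 2, no coordinate wraps around modulo $p$. So step 5 finds $c_1=\langle w_1+w_1',a_1\rangle$, an integer between $0$ and $2\rho_1<p^2$. By (1), the first test holds exactly when $w_1=w_1'=a_1$.

In that case the path stays in one block, by Lemma A.2. It uses exactly one arc of the block, say the one indexed by $w_2$. The second part of the position becomes $y_2+w_2$, again without wrapping. So $c_2=\langle w_2,a_2\rangle$, and the second test holds exactly when $w_2=a_2$.

Thus exactly one path through the probe survives. It decreases $r$ by $P_{a_1,a_2}(\lambda x+b)$, and step 6 restores $x$. By (2), the phases together add $u_i[j]$ to $r$. This proves item 1.

**Size.** Let $M=|X||\Phi|=p^{e+d+6}$. A phase has one probe, $5(e+d)$ calls and four plain steps, and $5(e+d)+4\le2p$. Apart from the copies inside it, a call or plain step has at most $2M$ nodes and $2pM$ arcs.

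A probe has at most $4p^eM$ nodes. By Lemma A.2, its stacks have total imbalance at most $2p^dM$. At most $2p^eM$ further arcs touch its ports. So the imbalance of a probe is at most $6p^dM$.

There are $p-1$ phases and two further plain steps, and they contain at most $2p^8$ copies of earlier networks. The node count $v_i$ and the largest imbalance $\beta_i$ at step $i$ therefore satisfy
$$v_i\le2p^8v_{i-1}+8p^{2e+d+8},\qquad \beta_i\le2p^8\beta_{i-1}+14p^{e+2d+7}.$$
Since $v_0=\beta_0=2p^{e+d+1}$ and $p\ge17$, item 2 follows by induction.

**Dependence on the instance.** Only the matchings $R_{0,j}$ and the arcs inside probe blocks vary with the instance, and their degrees do not vary. The blocks are node-disjoint. An arc in a block built at step $i$ depends on one polynomial $P_{w_1,w_2}$, and hence on $h^{e+d}$ entries of $f_i$. This proves item 3. ∎

**Parameters.** We apply the proposition with a large integer constant $\kappa$, and with $h=d^\kappa$ and $\ell=\lfloor d/\kappa\rfloor$. For $d$ large in terms of $\kappa$,
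$$\log h^d=\kappa\, d\log d,\qquad \log p^d=(\kappa+O(1))\,d\log d,\qquad \log p^{\ell+2}=O(d\log d).\tag{3}$$
The implied constants do not depend on $\kappa$.

## B Proofs from Section 4

### B.1 Proof of Theorem 4.1

**Gathering.** Suppose the tokens are divided into fixed groups, and each token holds a vector of polynomially bounded integers. One layer can give each token the exact sum over its group.

To do so, let the preceding MLP write a one-hot group identifier. Set the attention score to $C\log n$ within a group and to $0$ across groups. Let the value matrix copy the vector into unused coordinates. For a large constant $C$, the output is the group average up to an arbitrarily small inverse polynomial. The next MLP multiplies by the group size and rounds. If the tokens write in disjoint coordinates, the sum is the concatenation of their data. The residual connection preserves each token's own data.

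Put $k=\lceil\sqrt n\rceil$. Layer 1 has a zero value matrix and only applies its MLP, to prepare the first gathering.

**Layers 2 and 3: approximating all cuts.** Divide the tokens into groups of at most $k$ consecutive rows, using at most $k$ groups. Assign each edge to the group of its smaller end. Layer 2 gathers the rows of each group, in $kn$ coordinates.

By Batson et al. (2012), every $n$-node graph has a reweighted subgraph with $O(n)$ edges in which each cut has between $1$ and $3/2$ times its original value. The MLP computes one for the edges of its group, and rounds the weights up to multiples of $n^{-2}$. Rounding adds at most $1/2$ to a nonzero cut and nothing to a zero cut.

Layer 3 gathers one copy of each of these subgraphs, in $O(n^{3/2})$ coordinates. Every token now holds their union $\tilde G$, and
$$\mathrm{cut}_G(S)\le\mathrm{cut}_{\tilde G}(S)\le2\,\mathrm{cut}_G(S)\qquad\text{for all }S.$$

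**Clusters.** Every token computes the same partition of $[n]$, starting from a single part. While there are a part $P$ and a set $S$ with
$$\mathrm{cut}_{\tilde G}(S)\le4n,\qquad|P\cap S|>k,\qquad|P\setminus S|>k,$$
split $P$ along $S$. There are fewer than $n/k$ splits, and each separates at most $4n$ edges of $G$. So at most $4n^{3/2}$ edges join different parts.

Call a non-terminal node $v\in P$ a *core* node if it has more than $\deg(v)/2+2k$ neighbors in $P$. We claim that an optimal labeling gives all core nodes of $P$ the same label.

Labeling every non-terminal $1$ costs at most $2n$. So each label class $S$ of an optimal labeling has $\mathrm{cut}_{\tilde G}(S)\le4n$. If $P$ contains a core node, then $|P|>4k$, so some class $S$ has $|P\cap S|>k$. Since $P$ was not split, $|P\setminus S|\le k$. Every core node of $P$ therefore has more than half of its neighbors in $S$. If it were outside $S$, moving it into $S$ would lower the cost. This proves the claim.

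**Layers 4 and 5: collecting the remaining edges.** A core node reports its edges to other parts. Every other node reports all its edges. Let $b(v)$ be the number of edges from $v$ to other parts. A non-terminal that is not a core node has $\deg(v)\le2b(v)+4k$. The reports therefore have total length at most
$$2\sum_vb(v)+4kn+3n=O(n^{3/2}).$$
Layer 4 gathers the core flags and the report lengths. These assign disjoint coordinates to the reports, which layer 5 gathers.

Every unreported edge joins two core nodes of one part. The last MLP minimizes the number of reported edges that are cut, over labelings that are constant on the core of each part. By the claim, this is the optimum.

A recurrent model builds $\tilde G$ in its first scan, holding one group of rows at a time. It collects the flags and reports in its second scan. ∎

### B.2 From pointer chasing to depth

**Lemma B.1.** *Assume Conjecture 3.1. Fix a cut task and constants $\alpha>1$ and $0<\epsilon<\alpha-1$. Suppose that for every large $n$ there are an integer $4\le\ell\le n$ and a set $U$ with $n^{\alpha-\epsilon/2}\le|U|\le n^2$ that have the following property. For each $u_0\in U$, the tables $f_1,\dots,f_\ell$ can be mapped to a list of at most $n$ graphs on $n$ nodes, such that:*

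- *each adjacency entry depends on at most $n$ fixed table entries;*
- *the values of the task on these graphs determine $u_\ell$.*

*Then a transformer with $mH=O(n^{\alpha-\epsilon})$ that solves the task has depth $L=\Omega(\log\ell)$.*

*Proof.* We may assume $L\le\log n$. Let $N$ be the largest even integer with $2N\le|U|$. Fix $\delta<1$ such that $n^{\alpha-\epsilon}=o(N^\delta)$.

Consider circuits with polynomially many gates, where each gate outputs one word and computes an arbitrary function of at most $N^\delta$ words. An MPC protocol with local memory $O(N^\delta)$ and polynomial total memory evaluates such a circuit in $O(1)$ rounds per level. It assigns a machine to each input word and each gate. It delivers each value along a constant-depth tree of fan-out $N^\delta$. By the conjecture, any such circuit for the $1$ vs. $2$ cycle problem has depth $\Omega(\log N)$.

A transformer layer is a circuit of this kind with constant depth, as in the simulation of Sanford et al. (2024a). An attention score or a value coordinate depends on $O(m+n)$ words. An output coordinate of a head depends on $n$ scores and $n$ value coordinates. An output coordinate of the MLP depends on $O(mH+n)$ words.

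Build the graphs for all $u_0$ in parallel, run the transformer on each, and decode. This computes the full table of $f_\ell\circ\dots\circ f_1$ in depth $O(L)$.

Now take an $N$-node cycle instance, and identify its $2N$ oriented edges with elements of $U$. Let $f$ map $(v,w)$ to $(w,v')$, where $v'$ is the other neighbor of $w$. Let $f$ fix the rest of $U$. The table of $f$ is computable in constant depth: test each pair of oriented edges, and select the unique continuation with a tree. For any oriented edge $u$, the graph has two cycles if and only if $f^{N/2}(u)=u$.

Write $N/2$ in base $b=\lfloor\ell/2\rfloor$. Starting from the identity $\pi$, process its digits $a$ from most to least significant by $\pi\leftarrow\pi^b\circ f^a$. Each update composes at most $\ell$ tables. So we obtain $f^{N/2}$ in depth $O(L\log N/\log\ell)$. This must be $\Omega(\log N)$, and hence $L=\Omega(\log\ell)$. ∎

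### B.3 Proof of Theorem 4.2

We may assume $\epsilon<1/3$. Use Proposition A.4 with $e=d$ and the parameters in (3).

For each digit position $j\in[4d]$ and each $\delta\in\Sigma$, apply Lemma A.3 to the stack whose only block is $R_{\ell,j}$. Let $\sigma$ be input $(0,0)$ and let $\tau$ be output $(0,\delta)$. The minimum cut is at least $F+1$ exactly when $u_\ell[j]=\delta$. By item 3 of the proposition, neither $F$ nor the added paths depend on the tables. So these $4dh$ cut values determine $u_\ell$, and each adjacency entry depends on at most $h^{2d}$ table entries.

Each graph has at most $3p^{3d+10(\ell+1)}$ nodes. Given $n$, take the largest $d$ for which this is at most $n$, and pad with isolated nodes. Then $4dh\le n$, $h^{2d}\le n$ and $|U|\le n^2$. By (3),
$$\log n=(3\kappa+O(1))\,d\log d,\qquad\log|U|=(4\kappa-o(1))\,d\log d.$$
For a large enough $\kappa$ we get $|U|\ge n^{4/3-\epsilon/2}$. Also $\ell=\Theta(\log n/\log\log n)$. Lemma B.1 with $\alpha=4/3$ gives $L=\Omega(\log\log n)$. ∎

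### B.4 Proof of Theorem 4.3

We may assume $\epsilon<1/2$. We read label $1$ as *false* and label $2$ as *true*.

**Enforcing a circuit.** The gadget of Dahlhaus et al. (1994) has a node $v_{ab}$ for each ordered pair of distinct terminals $a,b$. That node is joined to $a$ and to $b$ by edges of weight $4$. The ports $x=v_{12}$ and $y=v_{21}$ are joined by two paths of unit edges, $x,v_{13},v_{23},y$ and $x,v_{32},v_{31},y$.

If some $v_{ab}$ gets a label outside $\{a,b\}$, the heavy edges cost at least $28$. Otherwise they cost $24$, and there are two cases.

- If the ports have the same label, each path has an inner node that cannot take that label. Each path costs $2$ at best.
- If the ports have different labels, one path has both end edges cut. It costs $2$ at best, with both inner nodes labeled $3$. The other path costs $1$ at best.

So, given the port labels, the least cost is $27$ for labels $\{1,2\}$, exactly $28$ for two $1$s or two $2$s, and at least $28$ otherwise.

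For a not-all-equal clause $\mathrm{NAE}(x,y,z)$, put a gadget on each of the three pairs. The least cost is $82$ if the labels are Boolean and satisfy the clause, and at least $83$ otherwise. Arguments may repeat or be the terminals $1,2$, in which case we identify nodes and drop loops. We replace each edge of weight $w$ by $w$ new paths of length two, so that the graph is simple.

The constraint $\bar z=\neg z$ is the clause $\mathrm{NAE}(z,z,\bar z)$. A disjunction $a\vee b\vee c$ holds if and only if some $z$ satisfies both $\mathrm{NAE}(a,b,z)$ and $\mathrm{NAE}(\bar z,c,\text{false})$. Hence we can enforce any Boolean circuit with $O(1)$ clauses and nodes per gate.

**Storing the tables.** Let $\zeta=\epsilon/7$ and $\ell=\lfloor n^\zeta\rfloor$. Let $g$ be the largest power of two that is at most $n^{1/2-\zeta}$. Put $U=[g]^3$, so that $|U|\ge n^{3/2-\epsilon/2}$ for large $n$. In this proof $u[j]$ denotes bit $j$ of $u$.

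For each $i\in[\ell]$ and each bit position $j$, build a stack of $g$ blocks. Block $k$ has a left and a right copy of $[g]\times\{0,1\}$, and the left-to-right arcs
$$(x,r)\to\big(y,\;r\oplus f_i(k,x,y)[j]\big)\qquad\text{for all }x,y\in[g],\ r\in\{0,1\}.$$
The reference block has the arcs $(x,r)\to(y,r)$. The degrees do not depend on the tables. Each stack has $4g^2$ nodes and, by Lemma A.2, imbalance at most $4g^2$. Let $\Gamma$ be the disjoint union of the stacks.

**Checking a sequence of pointers.** Our circuit takes as input guesses $u_1',\dots,u_\ell'$, with $u_0'=u_0$ fixed. It outputs a truth value for every node of $\Gamma$. If $u_{i-1}'=(k,x,y)$, the values on stack $(i,j)$ are as follows.

- All blocks before $k$ are false, and all blocks after $k$ are true.
- In block $k$, the only true left node is $(x,0)$, and the only false right node is $(y,\,1-u_i'[j])$.

Each value takes $O(\log g)$ gates. The only possible arc from a true node to a false node joins these two special nodes. It is absent exactly when $f_i(u_{i-1}')[j]=u_i'[j]$. So no arc leaves the set of true nodes if and only if $u_i'=u_i$ for all $i$.

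Fix a bit position $j^*$. Add to $G(\Gamma)$ the third terminal, and clauses that enforce this circuit and the condition $u_\ell'[j^*]=1$. The nodes of $\Gamma$ serve as the output variables. Let $C$ be the number of clauses.

In any labeling, each clause costs at least $82$. By Lemma A.1, the edges of $G(\Gamma)$ cost at least $F+2\,\mathrm{out}(T)$, where $T$ is the set of nodes of $\Gamma$ labeled $2$. If all clauses are satisfied, both bounds can be attained. So the optimum equals $F+82C$ if and only if $u_\ell[j^*]=1$.

The graph has $O(\ell g^2\log^2g)=o(n)$ nodes, and we pad it to $n$. Each adjacency entry depends on at most one table entry. The $3\log_2g$ choices of $j^*$ determine $u_\ell$. Lemma B.1 with $\alpha=3/2$ gives $L=\Omega(\log\ell)=\Omega(\log n)$. ∎

## C Proofs from Section 5

### C.1 A communication bound for many pairs of pointer chases

Let $|U|=K$ and fix $u_0\in U$. For $b\in\{1,2\}$ and $i\in[\ell]$, consider a table $T_i^b:[g]\times U\to U$. Define
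$$y_0^b(k)=u_0,\qquad y_i^b(k)=T_i^b\big(k,\,y_{i-1}^b(k)\big).$$
A *collision at $k$* means that $y_\ell^1(k)=y_\ell^2(k)$.

There are four players, one for each value of $b$ and each parity of $i$. Each holds the corresponding tables. They write on a shared board according to a fixed schedule of $\ell$ rounds. In round $i$, the two players who hold $T_i^1$ and $T_i^2$ are silent. The answer is a function of the board and the shared randomness.

**Lemma C.1.** *Let $g\le K/12$. If such a protocol writes $C$ bits and decides whether there is a collision with error at most $1/3$, then*
$$C\ge\frac{gK}{64\ell^2}-2\ell g\lceil\log_2K\rceil.$$

*Proof.* Let $\mu$ be the uniform distribution on all tables. Under $\mu$, a collision at a given $k$ has probability $1/K$. Let $\mu'$ choose $k$ uniformly and condition $\mu$ on a collision at $k$. The protocol accepts with probability at least $2/3$ under $\mu'$, and at most $1/3+g/K$ under $\mu$. Fix the shared randomness so that these probabilities differ by at least $1/4$.

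In each round $i\ge2$, let the speaking players also write $y_{i-1}^b(k)$ for all $k$. They can do so, because they hold $T_{i-1}^b$ and the previous pointers are public. The total length is now at most $C'=C+2\ell g\lceil\log_2K\rceil$. Let $Z_i$ be the board after round $i$.

All expectations below are under $\mu$, with $k$ uniform and independent. We use the rectangle property of deterministic protocols. Conditioned on the board, the four inputs are independent, and the law of a player's input does not change while that player is silent.

**The next pointer stays nearly uniform.** Write $\Delta(Y\mid Z)$ for the total variation distance between the law of $Y$ given $Z$ and the uniform law on $U$. Fix $b$, omit it from the notation, and put
$$\delta_i=\mathbb E\,\Delta\big(y_i(k)\mid Z_i\big).$$
The holder of $T_1$ is silent in round $1$, so $\delta_1=0$.

For $i\ge2$, let $\theta(k,u)=\Delta\big(T_i(k,u)\mid Z_{i-1}\big)\in[0,1]$. The board $Z_i$ determines $y_{i-1}(k)$, and the holder of $T_i$ is silent in round $i$. Hence $\delta_i=\mathbb E\,\theta\big(k,y_{i-1}(k)\big)$. Condition on $Z_{i-1}$ and $k$, and replace $y_{i-1}(k)$ by an independent uniform $u$. This gives
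$$\delta_i\le\delta_{i-1}+\mathbb E\,\theta(k,u).$$
The entries of $T_i$ are independent and uniform, so
$$\sum_{k,u}I\big(T_i(k,u);Z_{i-1}\big)\le I(T_i;Z_{i-1})\le C'.$$
By the inequalities of Pinsker and Jensen, $\mathbb E\,\theta(k,u)\le\sqrt{C'/(gK)}$. Thus $\delta_\ell\le\ell\sqrt{C'/(gK)}$, for both values of $b$.

**A planted collision is not noticed.** Condition on $Z_\ell$. The values $y_\ell^1(k)$ and $y_\ell^2(k)$ are then entries at known positions of tables held by different players, so they are independent. Let $\pi_k^1,\pi_k^2$ be their laws, at distances $\Delta_k^1,\Delta_k^2$ from uniform.

For $\xi,\xi'\ge0$ we have $\xi\xi'\ge\min(\xi,1)+\min(\xi',1)-1$. Apply this to $\xi=K\pi_k^1(u)$ and $\xi'=K\pi_k^2(u)$, and average over $u$ and $k$. We obtain
$$\frac{\mu'(Z_\ell)}{\mu(Z_\ell)}=\frac1g\sum_kK\sum_u\pi_k^1(u)\,\pi_k^2(u)\;\ge\;1-\frac1g\sum_k\big(\Delta_k^1+\Delta_k^2\big).$$
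The laws of the board under $\mu$ and $\mu'$ are therefore at distance
$$\mathbb E\left(1-\frac{\mu'(Z_\ell)}{\mu(Z_\ell)}\right)^{\!+}\le2\ell\sqrt{\frac{C'}{gK}}.$$
This distance is at least $1/4$, so $C'\ge gK/(64\ell^2)$. ∎

### C.2 Proof of Theorem 5.1

Use Proposition A.4 with $e=0$ and the parameters in (3). Put $K=|U|\ge h^{2d}/(dh^2)^2$ and $g=h^d$. For large $d$ we have $g\le K/12$.

**The graph.** Given tables as in Lemma C.1, build a block for each $k\in[g]$. For each digit position $j\in[2d]$, the block contains the concatenation of three networks:

1. $R_{\ell,j}$ for the tables $T_i^1(k,\cdot)$;
2. the matching $(x,r)\to(x,-r)$;
3. $R_{\ell,j}$ for the tables $T_i^2(k,\cdot)$.

In this concatenation, input $(0,0)$ reaches only the output $\big(0,\;y_\ell^2(k)[j]-y_\ell^1(k)[j]\big)$. Add a node $\sigma$ with an arc to input $(0,0)$ of each concatenation. Add a node $\tau$ with an arc from each of their outputs $(0,r)$ with $r\ne0$. Then block $k$ has no path from $\sigma$ to $\tau$ exactly when there is a collision at $k$.

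All blocks have the same nodes and degrees. Each has at most $\nu=p^{d+10\ell+11}$ nodes, and hence at most $\nu^2/2$ arcs. Stack them, taking as reference the block built from constant tables. The stack has at most $g\nu\le\nu^2$ nodes and, by Lemma A.2, imbalance at most $\nu^2$.

Lemma A.3 now gives a simple graph with at most $3\nu^2$ nodes. Its minimum cut is below the fixed threshold $F+g$ if and only if there is a collision. Given $n$, take the largest $d$ with $3\nu^2\le n$, and pad with isolated nodes. By (3),
$$\log n=(2\kappa+O(1))\,d\log d,\qquad\log(gK)=(3\kappa-o(1))\,d\log d.$$
For a large enough $\kappa$ we get $gK\ge n^{3/2-\epsilon/2}$. Also $\ell=\Theta(\log n/\log\log n)$.

**The protocol.** By item 3 of Proposition A.4, each adjacency row depends on at most one table $T_i^b$. Give the row to the player who holds that table, and give all fixed rows to the first player. Number the nodes so that the rows of each player are consecutive, with the two holders of even tables first.

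The players simulate the recurrent model. Each keeps the private memories of its own tokens, and writes the state on the board after processing them. A scan in either direction visits both players of one parity and then both players of the other. So $q$ scans take at most $2q+1$ rounds and $4qS$ bits.

Choose $c$ small enough that $2q+1\le\ell$. Lemma C.1 gives
$$4qS\ge\frac{gK}{64\ell^2}-2\ell g\lceil\log_2K\rceil.$$
Since $q,\ell=O(\log n)$ and $K=n^{\Omega(1)}$, it follows that $S\ge n^{3/2-\epsilon}$ for all large $n$. ∎
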